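\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\DD}{\mathbb{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Nonparametric Consistency and Minimax Rates in\\Differentiable Structure Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Bello, Ravikumar and Aragam showed that a negative log-likelihood with a quasi-MCP penalty, minimized under a differentiable acyclicity constraint, selects the sparsest directed acyclic graphs (DAGs) that represent a distribution. Their proof treats the population score of a parametric model with a finite equivalence class and bounded level sets, and they left the nonparametric case open. We prove an almost sure recovery theorem for the sample score that needs none of these three restrictions on the model. It yields a single program that returns a sparsest DAG of \emph{every} distribution on $\R^p$ with finite multi-information, for all sufficiently small fixed tuning parameters. No smoothness, Lebesgue density or faithfulness is assumed. We then determine the sample size. For $\beta$-H\"older log-densities, in-degree $d$, $\beta>3(d+1)/4$ and population margin $\gamma$, the program with a degrees-of-freedom correction succeeds with probability $1-\alpha$ from
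\[
n\asymp \gamma^{-1-(d+1)/(4\beta)}\sqrt{\log(p/\alpha)}+\gamma^{-1}\log(p/\alpha)
\]
samples. A minimax lower bound matches this in $\gamma$, $p$ and $\alpha$.
\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) records how a joint distribution factorizes, and structure learning asks for this graph given independent observations. Score-based methods answer by minimizing a measure of fit over all DAGs. In the differentiable formulation \cite{zheng18,zheng20}, the model parameter $\theta$ determines a weighted adjacency matrix $B(\theta)$, and one solves
\begin{equation}\label{eq:intro}
\min_\theta\ \mathrm{score}(\theta;\mathbf X)\quad\text{subject to}\quad h(B(\theta))=0,
\end{equation}
where $h$ is smooth and vanishes exactly on acyclic matrices. Much of the appeal of \eqref{eq:intro} is that $\theta$ can describe a neural network or a nonparametric model.

Deng, Bello, Ravikumar and Aragam \cite{deng24} proposed as the score the negative log-likelihood plus a quasi-MCP penalty with parameters $(\lambda,\delta)$. Their main result (Theorem~1 for Gaussian models, Theorem~4 in general) says that for all small $\lambda,\delta$, chosen independently of $n$, the minimizers are asymptotically the sparsest representations of the distribution. Faithfulness is not needed.

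Three questions remain. First, the proofs in \cite{deng24} replace the sample likelihood by its expectation, so they do not show what sample minimizers do. Second, the model must be parametric, have bounded level sets, and represent the truth in only finitely many ways. A neural network with one spare hidden unit can violate the last two conditions, and the nonparametric case is posed there as an open direction. Third, no sample size is given.

\textbf{Contributions.} We address the three questions in turn.
\begin{enumerate}
\item (Section~\ref{sec:gauss}) In Gaussian models, every sample minimizer eventually has a sparsest graph, and near-minimizers produce all sparsest graphs (Theorem~\ref{thm:gauss}). Exact minimizers need not produce all of them (Proposition~\ref{prop:tie}), so the set equality stated in \cite{deng24} needs this modification.
\item (Section~\ref{sec:general}) We prove the same recovery property for growing, noncompact models with infinite equivalence classes (Theorem~\ref{thm:general}). Our main consequence is that one program works for every distribution with finite multi-information (Theorem~\ref{thm:universal}).
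\item (Section~\ref{sec:finite}) For smooth nonparametric models of bounded in-degree, we prove exact recovery from finitely many samples, with $p\gg n$ allowed (Theorem~\ref{thm:upper}), and a matching lower bound (Theorem~\ref{thm:lower}). The exponent of $\gamma$ is that of nonparametric testing, which is smaller than that of density estimation.
\end{enumerate}

\section{Related work}

Sparsest representations were studied through $\ell_0$ penalties in \cite{vdg13}, concave penalties in \cite{aragam15}, and permutation search in \cite{raskutti18}. Within differentiable structure learning, \cite{brouillard20} proved a population result for an $\ell_0$ penalty under faithfulness.

The closest works are \cite{deng24} and its successors, which treat parametric models. Deng and Aragam \cite{deng25} cover binary data, and Khorasani et al.\ \cite{khorasani26} cover cyclic Gaussian models. Deng, Lee and Aragam \cite{deng26} give finite-sample guarantees on the order and the coefficients of generalized linear DAGs. They assume $n\gtrsim p^4$ up to logarithms and a minimum edge weight over the whole equivalence class. Asiaee et al.\ \cite{asiaee26} study Gaussian models with hidden confounding on a compact domain. They allow an infinite equivalence class and prove selection consistency, for thresholded approximate minimizers and, under further conditions on the penalty, without thresholding. Our Gaussian theorem is close to theirs and serves mainly as an introduction to the nonparametric results.

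Nonparametric guarantees are known for discrete search procedures. Suzuki \cite{suzuki15} studies a Bayesian score built from nested histograms, and Aragam \cite{aragam24} proves consistency of greedy equivalence search in smooth models. Jamshidi et al.\ \cite{jamshidi23} analyze constraint-based algorithms under faithfulness, with a sample size quadratic in the inverse of the smallest conditional mutual information. Gao, Wang and Aragam \cite{gao25} give minimax rates for strongly tree-faithful poly-forests. The smoothness classes and signal measures in these two papers differ from ours, so the rates are not directly comparable. Our bounds allow any skeleton compatible with the in-degree bound, and unfaithful distributions.

Section~\ref{sec:finite} uses several established ideas. These are exponential-family sieves \cite{barron91}, the bias correction for plug-in entropy \cite{miller55}, Wilks expansions in growing dimension \cite{portnoy88,spokoiny12}, and exact continuous relaxation of $\ell_0$ penalties \cite{soubies15}. Fan, Zhang and Zhang \cite{fan01} showed that centered likelihood ratios attain optimal testing rates. The lower bound uses Ingster's mixture method \cite{ingster87}, and its dependence on $\alpha$ has the form found for identity testing in \cite{diak18}.

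\section{Preliminaries}

We identify a DAG $G$ on $[p]$ with its edge set and write $\PA_j=\PA_j(G)$ for the parents of $j$. The data are $n$ i.i.d.\ draws from a law $P$ on $\R^p$. We write $Pg$ and $P_ng$ for population and sample means, and $|\cdot|$ for the Euclidean norm of a vector.

\textbf{Sparsest representations.} Suppose $P$ has density $f$ with respect to a product measure. Let $P_G$ be the law with density $f_G(x)=\prod_jf(x_j\mid x_{\PA_j})$. We call $G$ an \emph{I-map} of $P$ if $P_G=P$. By the chain rule for relative entropy,
\begin{equation}\label{eq:proj}
\KL(P\|Q)\ge\KL(P\|P_G)\qquad\text{whenever $Q$ factorizes over $G$.}
\end{equation}
Let $s_0$ be the least number of edges in an I-map, and let $\gS(P)$ be the set of I-maps with $s_0$ edges. If $P$ is Markov and faithful to $G^0$, then $\gS(P)$ is the Markov equivalence class $\gM(G^0)$ \cite[Theorem~2.4]{raskutti18}. In general it may contain several such classes.

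\textbf{The program.} A model assigns to each parameter $\theta$ a nonnegative matrix $B(\theta)$ with zero diagonal. Let $\Theta_n$ be the set of parameters that are allowed at sample size $n$ and satisfy $h(B(\theta))=0$. Each $\theta\in\Theta_n$ defines a law $Q_\theta$ with positive density $q_\theta$. The quasi-MCP of \cite{deng24}, a reparametrization of the MCP \cite{zhang10}, is $\kappa\rho_\delta$, where
\[
\kappa=\lambda\delta/2,\qquad \rho_\delta(t)=1-(1-t/\delta)_+^2\quad(t\ge0).
\]
With $\ell_n(\theta)=-P_n\log q_\theta$, their program is\footnote{As is customary, we call the program differentiable although the penalty has a kink at zero.}
\begin{equation}\label{eq:program}
\min_{\theta\in\Theta_n}F_n(\theta),\qquad F_n(\theta)=\ell_n(\theta)+\kappa\sum_{i\ne j}\rho_\delta(B_{ij}(\theta)).
\end{equation}
Put $G(\theta)=\{(i,j):B_{ij}(\theta)>0\}$ and $G_\delta(\theta)=\{(i,j):B_{ij}(\theta)\ge\delta\}$. The edges in $G(\theta)\setminus G_\delta(\theta)$ are called \emph{weak}. An edge of $G_\delta(\theta)$ costs $\kappa$, and a weak edge of weight $t$ costs more than $\lambda t/2$.

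\textbf{Recovery.} Let $\gO_n^\varepsilon=\{\theta\in\Theta_n:F_n(\theta)\le\inf F_n+\varepsilon\}$, so that $\gO_n^0$ is the set of global minimizers.

\begin{definition}
The program \emph{recovers} a set $\gS$ of DAGs if, for every sufficiently small fixed $\varepsilon>0$, the following hold almost surely for all large $n$:
\begin{itemize}
\item[(R1)] $\{G_\delta(\theta):\theta\in\gO_n^\varepsilon\}=\gS$;
\item[(R2)] every $\theta\in\gO_n^0$ satisfies $G(\theta)=G_\delta(\theta)\in\gS$.
\end{itemize}
\end{definition}

Property (R2) concerns the exact support and involves no thresholding.

\section{Linear Gaussian SEMs: What sample minimizers recover}\label{sec:gauss}

We start with the model $X=B^\top X+N$, where $N\sim\mathcal N(0,\Omega)$ and $\Omega=\mathrm{diag}(\omega_1^2,\dots,\omega_p^2)$. The parameter $\theta=(B,\Omega)$ is unrestricted apart from acyclicity and $\omega_j>0$, and the edge weights are $|B_{ij}|$. Let $\gE_{\min}$ be the set of parameters that represent $P$ with $s_0$ edges.

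\begin{theorem}\label{thm:gauss}
Let $P=\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. For all sufficiently small $\lambda,\delta>0$, independent of $n$, program \eqref{eq:program} recovers $\gS(P)$. Almost surely, $\gO_n^0$ is eventually nonempty, and the largest distance from a point of $\gO_n^0$ to $\gE_{\min}$ tends to zero.
\end{theorem}

Theorem~1 of \cite{deng24} is stated as $\Pr(\gO_n^0=\gE_{\min})\to1$. Even read as an equality of sets of graphs, this can fail, because sampling noise breaks ties between inequivalent sparsest DAGs.

\begin{proposition}\label{prop:tie}
There is a Gaussian law on $\R^4$ such that, for all sufficiently small $\lambda,\delta>0$, almost surely $\{G(\theta):\theta\in\gO_n^0\}\ne\gS(P)$ for all large $n$.
\end{proposition}

Hence (R1) cannot in general hold with $\varepsilon=0$.

\section{Regularized log-likelihood for general models}\label{sec:general}

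\subsection{Recovery without a finite equivalence class}

The property we use is that an edge can be deleted at a cost proportional to its weight. Write $\KL(\theta)=\KL(P\|Q_\theta)$.

\begin{assumption}[Deletion]\label{as:del}
There are a function $\bar g$ and a constant $L$ such that the following hold for all $n$ and $\theta\in\Theta_n$. First, $P\bar g^2\le L^2$ and $Q_\theta\bar g^2\le L^2$. Second, for each nonempty $T\subseteq G(\theta)$ there is $\theta^T\in\Theta_n$ with $G(\theta^T)\subseteq G(\theta)\setminus T$ and
\[
|g_{\theta,T}|\le\bar g,\qquad\text{where}\quad g_{\theta,T}=\frac{\log(q_\theta/q_{\theta^T})}{\sum_{(i,j)\in T}B_{ij}(\theta)}.
\]
\end{assumption}

\begin{assumption}[Uniform law of large numbers]\label{as:lln}
Each $\KL(\theta)$ is finite. Almost surely $\sup_g|(P_n-P)g|\to0$, where $g$ ranges over the functions $\log(q_\theta/q_{\theta'})$ and $g_{\theta,T}$ with $\theta,\theta'\in\Theta_n$.
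\end{assumption}

\begin{assumption}[Approximation]\label{as:app}
For each DAG $G$, the numbers $\Delta_n(G)=\inf\{\KL(\theta):\theta\in\Theta_n,\ G(\theta)\subseteq G\}$ have a limit $\Delta(G)$, and $\Delta(G)=0$ for some $G$.
\end{assumption}

Assumption~\ref{as:app} holds in every fixed, correctly specified model. Let $s$ be the least number of edges in a DAG with $\Delta(G)=0$, and let $\gS$ be the set of such DAGs with $s$ edges.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{as:del}--\ref{as:app}, program \eqref{eq:program} recovers $\gS$ whenever
\begin{equation}\label{eq:tuning}
\Delta(G)>\kappa(s-|G|)+Lp^2\delta\qquad\text{for all DAGs $G\notin\gS$ with $|G|\le s$.}
\end{equation}
In that case $\KL(\theta)\to0$ almost surely, uniformly over $\theta\in\gO_n^0$. Condition \eqref{eq:tuning} holds for all sufficiently small $\lambda,\delta>0$. Conversely, recovery fails if $\Delta(G)<\kappa(s-|G|)$ for some $G$.
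\end{theorem}

The tuning condition is therefore sharp up to the term $Lp^2\delta$. It involves no minimum edge weight over the equivalence class.

\begin{remark}
Assumptions~\ref{as:del} and~\ref{as:lln} are not implied by the assumptions of \cite{deng24}. Some link between weights and likelihood is needed once level sets are unbounded. In a ReLU network with free output weights, for instance, rescaling the two layers sends $B(\theta)$ to zero and leaves $q_\theta$ unchanged.
\end{remark}

\subsection{Neural networks}

Consider the model $X_j=\sum_{v=1}^{H}a_{jv}\,\sigma(w_{jv}\cdot X+c_{jv})+N_j$ of \cite{zheng20}. Here $\sigma$ is the logistic function, $w_{jv,j}=0$, the noises $N_j\sim\mathcal N(0,\omega_j^2)$ are independent, and $B_{ij}=(\sum_vw_{jv,i}^2)^{1/2}$. We restrict each $a_{jv}$ and $\log\omega_j$ to a bounded interval and leave $w$ and $c$ free. If the true network has an unused unit, its equivalence class is unbounded.

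\begin{corollary}\label{cor:mlp}
Let $P=Q_{\theta^0}$ belong to this model. For all sufficiently small $\lambda,\delta>0$, program \eqref{eq:program} recovers $\gS$. If $P$ is faithful to $G^0=G(\theta^0)$, then $G^0\in\gS\subseteq\gM(G^0)$.
\end{corollary}

Exact minimizers may fail to exist in this model, but (R1) does not require them.

\subsection{One program for all distributions}

Partition $\R$ into the dyadic intervals of length $2^{-l}$ in $[-l,l)$ and two half-lines. Let $k$ be the number of cells, and write $[x]\in[k]^p$ for the vector of cells containing the coordinates of $x$. Let $l=l_n\to\infty$ slowly enough that $k^p\le\sqrt n$ for large $n$.

The parameter consists of tables $u_j:[k]^p\to[-\log n,0]$ for $j\in[p]$. Let $A_i$ average a table over its $i$th coordinate. Set
\begin{equation}\label{eq:hist}
Q_j(c)=\frac{e^{u_j(c)}}{\sum_{c_j'}e^{u_j(c_j',c_{-j})}},\qquad
B_{ij}=|u_j-A_iu_j|\quad(i\ne j),\qquad
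\ell_n=-\sum_jP_n\log Q_j([X]).
\end{equation}
The feasible set is compact, so minimizers exist.

\begin{theorem}\label{thm:universal}
Let $P$ be any law on $\R^p$ whose multi-information $\KL(P\|P_1\otimes\dots\otimes P_p)$ is finite, where $P_j$ is the $j$th marginal. Let $\Delta_0\in(0,\infty]$ be the minimum of $\KL(P\|P_G)$ over DAGs that are not I-maps. If
\[
0<\lambda\le4\qquad\text{and}\qquad0<\delta<\Delta_0/(3p^2),
\]
then program \eqref{eq:program} with model \eqref{eq:hist} recovers $\gS(P)$. In particular, it recovers $\gM(G^0)$ if $P$ is Markov and faithful to $G^0$.
\end{theorem}

The variables may be discrete, continuous or mixed, with arbitrary tails. The condition on the multi-information cannot be dropped for this program; see Appendix~\ref{app:infinite}.

\section{Optimal sample size in smooth models}\label{sec:finite}

\subsection{Distributions and margin}

Fix $d\ge1$, $D=d+1\le p$, $\beta>3D/4$ and $M>0$. Let $\DD_d$ be the set of DAGs with in-degree at most $d$. Let $\gH$ be the class of laws on $[0,1]^p$ with a Lebesgue density $f$ such that
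\begin{itemize}
\item every marginal density $f_A$ with $|A|\le D$ has H\"older norm $\|\log f_A\|_{C^\beta}\le M$;
\item $\gS(P)\cap\DD_d$ is nonempty.
\end{itemize}
In this section and its proofs, constants depend only on $(\beta,d,M)$.

Let $R(G)=-2\log\int\sqrt{ff_G}$ be the R\'enyi divergence of order $1/2$ between $P$ and $P_G$. It vanishes exactly on I-maps. Let $\dist(G)$ be the least number of parent sets in which $G$ differs from a member of $\gS(P)\cap\DD_d$.

\begin{definition}[Margin]
The margin of $P\in\gH$ at edge cost $\kappa$ is
\[
\Gamma_\kappa(P)=\min_{G\in\DD_d\setminus\gS(P)}\frac{R(G)+\kappa(|G|-s_0)}{\dist(G)}.
\]
\end{definition}

The margin is an excess population score per incorrect parent set. It is positive for every $P\in\gH$, faithful or not, once $\kappa$ is small. Indeed, let $R_0$ be the least positive value of $R$ on $\DD_d$. If $\kappa s_0<R_0$, then $\Gamma_\kappa(P)\ge\min\{\kappa,R_0-\kappa s_0\}/p$. The margin can decrease with $p$, but it need not, as the laws in the proof of Theorem~\ref{thm:lower} show.

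\subsection{Regularization}

Divide $[0,1]$ into $k$ equal intervals. The piecewise polynomials of degree less than $\lceil\beta\rceil$ on this partition form a space of dimension $m=k\lceil\beta\rceil$. Let $V_A$ be its tensor power in the variables $x_A$, and put $K=m^D$. We use the cellwise Bernstein basis of $V_A$, whose elements are nonnegative and sum to one.

For each $j$ and each $S\subseteq[p]\setminus\{j\}$ with $|S|\le d$, let $\theta_{j,S}$ be the coefficient vector of a function $u_{j,S}\in V_{S\cup\{j\}}$. Define
\[
u_j=\sum_Su_{j,S},\qquad q_\theta=\prod_j\frac{e^{u_j}}{\int_0^1e^{u_j}\,dx_j},\qquad B_{ij}(\theta)=\sum_{S\ni i}|\theta_{j,S}|.
\]
A node with parent set $S$ has $\nu_S=(m-1)m^{|S|}$ effective parameters, and fitting them lowers $\ell_n$ by about $\nu_S/(2n)$. We add this amount back through a polynomial in the penalty terms:
\begin{equation}\label{eq:corrected}
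\begin{split}
\min_\theta\quad&F_n(\theta)+\frac{m-1}{2n}\sum_j\prod_{i\ne j}\bigl(1+(m-1)\rho_\delta(B_{ij}(\theta))\bigr)\\
\text{subject to}\quad&h(B(\theta))=0,\qquad\sum_i\rho_\delta(B_{ij}(\theta))\le d\quad\text{for all }j.
\end{split}
\end{equation}

\subsection{Matching upper and lower bounds}

For $\gamma\in(0,1]$ and $\alpha\in(0,1/4]$, put
\[
n_*(\gamma,p,\alpha)=\gamma^{-1-D/(4\beta)}\sqrt{\log(p/\alpha)}+\gamma^{-1}\log(p/\alpha).
\]

\begin{theorem}\label{thm:upper}
There are constants $C_1,C_2$ with the following property. Let $\lambda\ge4$, $\delta>0$ and $k=\lceil(C_1/\gamma)^{1/(2\beta)}\rceil$. Let $P\in\gH$ satisfy $\Gamma_\kappa(P)\ge\gamma$, and let $n\ge C_2\,n_*(\gamma,p,\alpha)$. With probability at least $1-\alpha$, program \eqref{eq:corrected} has a global minimizer, and every global minimizer satisfies $G(\theta)\in\gS(P)$.
\end{theorem}

The condition $\lambda\ge4$ only fixes the units of $B$. Multiplying $B$ by $a$ has the same effect as replacing $(\lambda,\delta)$ by $(a\lambda,\delta/a)$.

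\begin{theorem}\label{thm:lower}
There are constants $c,\gamma_0>0$ with the following property. Let $\kappa=\gamma\le\gamma_0$. If an estimator $\widehat G$ satisfies $\Pr(\widehat G\in\gS(P))\ge1-\alpha$ for every $P\in\gH$ with $\Gamma_\kappa(P)\ge\gamma$, then $n\ge c\,n_*(\gamma,p,\alpha)$.
\end{theorem}

Thus $n_*$ is the order of the minimax sample size at $\kappa=\gamma$, and also in the worst case over $\kappa$. The exponent $1+D/(4\beta)$ is smaller than the exponent $1+D/(2\beta)$ for estimating a $D$-variate H\"older density to relative entropy $\gamma$. The correction in \eqref{eq:corrected} accounts for this gain. Without it, and with the same $k$ and $\kappa=\gamma$, the program can fail until $n$ has order $\gamma^{-1-D/(2\beta)}$; see Appendix~\ref{app:uncorrected}.

\section{Conclusion}

The quasi-MCP likelihood recovers sparsest DAGs from samples without a parametric model. With a degrees-of-freedom correction, it does so at the minimax sample size in smooth models. As in \cite{deng24}, our results concern global or nearly global minimizers, and the admissible tuning parameters depend on the distribution. We make no claim about the cost of finding these minimizers. The finite-sample analysis leaves open the range $\beta\le3(d+1)/4$ and the exact rate when $\kappa$ is much larger than $\gamma$.

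\appendix

\section{Preliminary Technical Results}

The three lemmas below are proved at the end of Appendix~\ref{app:proofs}. The first says that, near the truth, deleting light edges costs much less than their weight.

\begin{lemma}\label{lem:del}
Under Assumption~\ref{as:del}, let $w=\sum_{(i,j)\in T}B_{ij}(\theta)$. Then
\[
Pg_{\theta,T}\le L\Bigl(2\sqrt{2\KL(\theta)}+Lw\Bigr)^{1/2}+L^2w.
\]
\end{lemma}

The other two concern Section~\ref{sec:finite}. For $u\in V_{S\cup\{j\}}$ write $q_u=e^u/\int e^u\,dx_j$, and define
\[
\widehat\ell(j,S)=\inf_{u\in V_{S\cup\{j\}}}(-P_n\log q_u),\qquad
\widehat F(G)=\sum_j\Bigl[\widehat\ell(j,\PA_j)+\frac{\nu_{\PA_j}}{2n}\Bigr]+\kappa|G|.
\]

\begin{lemma}\label{lem:reduce}
Suppose $\lambda\ge4$ and every infimum $\widehat\ell(j,S)$ with $|S|\le d$ is attained. Then \eqref{eq:corrected} has a minimizer. Every minimizer has no weak edges, and its graph minimizes $\widehat F$ over $\DD_d$.
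\end{lemma}

\begin{lemma}[Wilks expansion]\label{lem:wilks}
There are constants $c_0,C_0>0$ with the following property. Let $P\in\gH$, $j\notin S$, $|S|\le d$, $t\ge1$ and $b=k^{-\beta}$. Suppose
\begin{equation}\label{eq:regime}
Kb^2\le c_0,\qquad K(K\log K+t)\le c_0n.
\end{equation}
With probability at least $1-9e^{-t}$, the infimum $\widehat\ell(j,S)$ is attained and
\[
\Bigl|\widehat\ell(j,S)+\frac{\nu_S}{2n}+P_n\log f(x_j\mid x_S)\Bigr|\le C_0\epsilon_n,\qquad \epsilon_n=b^2+\frac{\sqrt{Kt}+t}{n}.
\]
\end{lemma}

Besides the inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker, we use the following published results.
\begin{itemize}
\item[(T1)] \emph{Talagrand's inequality} \cite[Theorems~1.1 and~1.2]{klein05}. Let $\xi_1,\dots,\xi_n$ be independent centered random vectors with $|\xi_a|\le\zeta$ and $\sum_a\E(v\cdot\xi_a)^2\le\sigma^2$ for all unit $v$. Put $Z=|\sum_a\xi_a|$. For an absolute constant $C$ and all $x>0$,
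\[
\Pr\Bigl(|Z-\E Z|>C\sqrt{(\sigma^2+\zeta\E Z)x}+C\zeta x\Bigr)\le2e^{-x}.
\]
\item[(T2)] \emph{Matrix Chernoff bound} \cite{tropp12}. If $\phi_1,\dots,\phi_n\in\R^N$ are i.i.d.\ with $\E\phi_a\phi_a^\top=I$ and $|\phi_a|^2\le\zeta$, then $n^{-1}\sum_a\phi_a\phi_a^\top\succeq I/2$ with probability at least $1-Ne^{-n/(8\zeta)}$.
\item[(T3)] A family of functions definable in $(\R,+,\cdot,<,\exp)$ is VC-subgraph \cite{wilkie96,laskowski92}. If it is continuous in its parameter and has an integrable envelope, it satisfies the uniform strong law of large numbers \cite[Theorems~2.4.3 and~2.6.7]{vdv96}.
\item[(T4)] Along refining finite partitions that generate the $\sigma$-field, the relative entropy of two discretized laws increases to the relative entropy of the laws \cite{gray11}.
\end{itemize}

\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:gauss}}

We reduce to Theorem~\ref{thm:general}, whose proof does not use this one. Almost surely the sample covariance converges to $\Sigma$. Let $B_j$ be the $j$th column of $B$, and recall that $B_{jj}=0$. For some $c=c(\Sigma)>0$ and all large $n$,
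\[
F_n(B,\Omega)\ge\ell_n(B,\Omega)\ge\sum_j\Bigl[\log\omega_j+\frac{c(1+|B_j|^2)}{\omega_j^2}\Bigr].
\]
Each summand is bounded below and has compact sublevel sets in $\R^p\times(0,\infty)$. Also $F_n(0,I)=\ell_n(0,I)$ converges. Hence $\gO_n^1$ eventually lies in a box $\{|B_{ij}|\le C,\ |\log\omega_j|\le C\}$ that depends only on $\Sigma$. Enlarge the box to contain all representations of $P$; there is one for each ordering of the variables. For large $n$, restricting the program to this box does not change $\gO_n^\varepsilon$ for any $\varepsilon\le1$.

Let $\theta^T$ set the entries in $T$ to zero. The function $\log q_\theta$ is a quadratic polynomial in $x$ whose coefficients are Lipschitz in $\theta$ on the box. So all functions in Assumption~\ref{as:lln} are quadratic polynomials with bounded coefficients. Assumption~\ref{as:del} holds with $\bar g$ a multiple of $1+|x|^2$, and Assumption~\ref{as:lln} follows from the strong law.

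Every I-map of a Gaussian law supports a linear representation. With \eqref{eq:proj}, this shows that $\Delta(G)=0$ exactly for I-maps, so $\gS=\gS(P)$ and Theorem~\ref{thm:general} applies. Minimizers exist by compactness. Each of their limit points has $\KL=0$ and at most $s_0$ edges, and so belongs to $\gE_{\min}$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Let $F(\theta)=\KL(\theta)+\kappa\sum_{i\ne j}\rho_\delta(B_{ij}(\theta))$. We work on the almost sure event in Assumption~\ref{as:lln}. Uniformly over $\theta,\theta'\in\Theta_n$,
\begin{equation}\label{eq:unif}
F_n(\theta)-F_n(\theta')=F(\theta)-F(\theta')+o(1).
\end{equation}
Every graph in \eqref{eq:tuning} has $\Delta(G)>0$, and there are finitely many of them. So \eqref{eq:tuning} holds for small $\lambda,\delta$. Assume it, and let $\eta>0$ be the minimum of $\kappa$ and the differences between its two sides.

\emph{Property (R1).} Take $\theta\in\Theta_n$ and put $G=G_\delta(\theta)$. Let $T$ be the set of weak edges and $w\le p^2\delta$ their total weight. If $|G|>s$, then $F(\theta)\ge\kappa s+\eta$. If $|G|\le s$ and $G\notin\gS$, deleting $T$ gives $\KL(\theta)\ge\Delta_n(G)-Lw$, so $F(\theta)\ge\kappa s+\eta-o(1)$. If $G\in\gS$, then
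\begin{equation}\label{eq:excess}
F(\theta)\ge\kappa s+\KL(\theta)+\lambda w/2.
\end{equation}
For each $G^*\in\gS$, choose $\theta_n\in\Theta_n$ with $G(\theta_n)\subseteq G^*$ and $\KL(\theta_n)\to0$. Then $F(\theta_n)\le\kappa s+o(1)$. It follows that $\inf_{\Theta_n}F\to\kappa s$.

Fix $0<\varepsilon<\eta$. By \eqref{eq:unif}, every $\theta\in\gO_n^\varepsilon$ has $F(\theta)\le\kappa s+\varepsilon+o(1)$. For large $n$ this forces $G_\delta(\theta)\in\gS$. Also by \eqref{eq:unif}, $\theta_n\in\gO_n^\varepsilon$ for large $n$. Then $G_\delta(\theta_n)$ is a subset of $G^*$ with $s$ edges, so it equals $G^*$. This proves (R1).

\emph{Property (R2).} For $\theta\in\gO_n^0$ we have $F(\theta)\le\kappa s+o(1)$. By \eqref{eq:excess}, both $\KL(\theta)$ and $w$ tend to zero, uniformly over $\gO_n^0$. Suppose $w>0$. Lemma~\ref{lem:del} and Assumption~\ref{as:lln} give $P_ng_{\theta,T}\le\lambda/4$ for large $n$, again uniformly. The parameter $\theta^T$ has at most $s$ edges, so its penalty is at most $\kappa s$. The penalty of $\theta$ is at least $\kappa s+\lambda w/2$. Therefore
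\[
F_n(\theta^T)-F_n(\theta)\le w\,P_ng_{\theta,T}-\lambda w/2<0,
\]
which contradicts minimality. Hence $w=0$.

\emph{Converse.} If $\Delta(G)+\kappa|G|<\kappa s$, then $\limsup_n\inf_{\Theta_n}F<\kappa s$. But $F(\theta)\ge\kappa s$ whenever $G_\delta(\theta)\in\gS$. By \eqref{eq:unif}, (R1) fails for all small $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}

Let $\mu_j=(P_j+\mathcal N(0,1))/2$ and $\mu=\bigotimes_j\mu_j$, so that every cell has positive measure. We have $B_{ij}=0$ exactly when $u_j$ does not depend on $c_i$. For acyclic $B$, the product $\prod_jQ_j$ is therefore a probability mass function, and
\[
q_\theta(x)=\prod_j\frac{Q_j([x])}{\mu_j([x_j])}
\]
is a $\mu$-density. The denominators do not depend on $\theta$ and do not affect $\gO_n^\varepsilon$. We check the three assumptions.

\emph{Deletion.} Obtain $\theta^T$ by applying $A_i$ to $u_j$ for each $(i,j)\in T$. This preserves the range of the tables, removes the edges in $T$, and creates no edge. The operators $A_i$ are contractions in the supremum norm. By telescoping, $u_j$ changes by at most $\sum_{i:(i,j)\in T}B_{ij}$ in that norm, and $\log Q_j$ changes by at most twice this amount. So Assumption~\ref{as:del} holds with $\bar g=L=2$.

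\emph{Approximation.} For $A\subseteq[p]$ let $I(A)=\KL(P_A\|\mu_A)$, and let $I_l(A)$ be its discretized version. Since $dP_j/d\mu_j\le2$, each $I(A)$ is at most the multi-information plus $p\log2$, and is thus finite. If $G(\theta)\subseteq G$, then
\[
\KL(\theta)=I([p])-\sum_j\E\log\frac{Q_j([X])}{\mu_j([X_j])}<\infty,
\]
where $Q_j$ is a conditional distribution for $[X_j]$ given $[X_{\PA_j}]$. The $j$th expectation is at most $I_l(\PA_j\cup\{j\})-I_l(\PA_j)$, with equality for the true conditional distribution $Q_j^0$. The table $u_j=\log((1-k/n)Q_j^0+1/n)$ is feasible and loses at most $-\log(1-k/n)=o(1)$. By (T4),
\[
\Delta_n(G)\to I([p])-\sum_j\bigl[I(\PA_j\cup\{j\})-I(\PA_j)\bigr]=\KL(P\|P_G).
\]
Complete DAGs are I-maps, so Assumption~\ref{as:app} holds and $\gS=\gS(P)$.

\emph{Uniform law.} The functions in Assumption~\ref{as:lln} depend only on $[x]$ and are bounded by $\max\{2,p\log(nk)\}$. The $\ell_1$ distance between the empirical and true cell probabilities has mean at most $\sqrt{k^p/n}\le n^{-1/4}$. By McDiarmid's inequality, it exceeds $2n^{-1/4}$ with probability at most $e^{-\sqrt n/2}$. The Borel--Cantelli lemma gives Assumption~\ref{as:lln}.

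Finally, $\lambda\le4$ and $s_0\le p^2/2$ give $\kappa s_0+2p^2\delta\le3p^2\delta<\Delta_0$. So \eqref{eq:tuning} holds. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $t=\log(20p^{2d+1}/\alpha)$, which has order $\log(p/\alpha)$.

\emph{Choice of constants.} We have $b^2\le\gamma/C_1$ and $Kb^2=\lceil\beta\rceil^Dk^{D-2\beta}$. Since $2\beta>D$, we can fix $C_1$ so large that $Kb^2\le c_0$ and $C_0b^2\le\gamma/8$. Then $K\le C\gamma^{-D/(2\beta)}$, and $\beta>3D/4$ gives $K^{3/2}\log K\le C/\gamma$. Hence
\[
K(K\log K+t)\le C(\sqrt{Kt}+t)/\gamma\le C'n_*(\gamma,p,\alpha).
\]
For $C_2$ large, \eqref{eq:regime} holds and
\begin{equation}\label{eq:small}
C_0\epsilon_n+t/n\le\gamma/4.
\end{equation}
There are at most $p^{d+1}$ pairs $(j,S)$. With probability at least $1-\alpha/2$, the conclusion of Lemma~\ref{lem:wilks} holds for all of them.

\emph{Likelihood ratios.} Let $G\in\DD_d\setminus\gS(P)$ and $r=\dist(G)$, and let $G^*\in\gS(P)\cap\DD_d$ attain this distance. The product of $\sqrt{f_G/f}$ over the sample has mean $e^{-nR(G)/2}$. By Markov's inequality,
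\begin{equation}\label{eq:lr}
P_n\log(f/f_G)\ge R(G)-2rt/n
\end{equation}
except with probability $e^{-rt}$.

Since $f=f_{G^*}$, the function $f/f_G$ is determined by the $r$ nodes at which $G$ and $G^*$ differ, together with their two parent sets. This function also determines $R(G)$. So, however large $\gS(P)$ is, there are at most $p^{(2d+1)r}$ distinct events \eqref{eq:lr} for each $r$. They all hold except with probability $\sum_{r\ge1}(\alpha/20)^r\le\alpha/2$.

\emph{Comparison.} On both events, the terms of $\widehat F$ at unchanged nodes cancel, and
\[
\widehat F(G)-\widehat F(G^*)\ge P_n\log(f/f_G)+\kappa(|G|-s_0)-2rC_0\epsilon_n\ge r\bigl(\gamma-2t/n-2C_0\epsilon_n\bigr)>0.
\]
Every minimizer of $\widehat F$ thus lies in $\gS(P)$. Lemma~\ref{lem:reduce} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Construction.} Choose $N=\lfloor p/D\rfloor$ disjoint blocks of $D$ nodes. Fix a smooth function $\varphi$, compactly supported in $(0,1)$, with $\int\varphi=0$ and $\int\varphi^2=1$. Put $a^2=5D\gamma$ and $k=\lfloor(c_1/a)^{1/\beta}\rfloor$. For a block $J$ and signs $\sigma=(\sigma_z)_{z\in\{0,\dots,k-1\}^J}$, let
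\[
f_{J,\sigma}(x)=1+a\sum_z\sigma_z\prod_{i\in J}\varphi(kx_i-z_i).
\]
The summands have disjoint supports. Take $c_1$ small and then $\gamma_0$ small. Then $k\ge1$, $1/2\le f_{J,\sigma}\le3/2$ and $\|\log f_{J,\sigma}\|_{C^\beta}\le Cak^\beta\le M$. Every marginal that omits a node of $J$ is uniform.

\emph{Margin.} Let $f=f_{J,\sigma}$. A \emph{star} is the set of $d$ edges into one node of $J$ from the other nodes of $J$. The conditional density $f(x_j\mid x_{\PA_j})$ equals $f$ if $j\in J$ and $J\setminus\{j\}\subseteq\PA_j$, and equals $1$ otherwise. A DAG contains at most one star. So $f_G=f$ if $G$ contains a star, and $f_G=1$ otherwise. The sparsest I-maps are exactly the stars, $s_0=d$, and the law belongs to $\gH$.

If $G$ strictly contains a star, then $\dist(G)\le|G|-d$. If it contains none, then $\dist(G)\le|G|+1$ and
\[
R(G)\ge\int(\sqrt f-1)^2\ge\frac15\int(f-1)^2=D\gamma.
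\]
In both cases $R(G)+\gamma(|G|-d)\ge\gamma\dist(G)$. So the margin at $\kappa=\gamma$ is at least $\gamma$. The same is true for the uniform law $P^0$, whose only sparsest I-map is empty.

\emph{Indistinguishability.} Let $\mathbb P_0$ be the law of the sample under $P^0$. Let $\overline{\mathbb P}$ be its law when $(J,\sigma)$ is first drawn uniformly. The integral $\int f_{J,\sigma}f_{J',\sigma'}$ equals $1$ if $J\ne J'$, and equals $1+a^2k^{-D}\sum_z\sigma_z\sigma_z'$ if $J=J'$. Using $1+x\le e^x$ and $\cosh x\le\exp\min\{x^2/2,|x|\}$, we obtain
\[
\chi^2(\overline{\mathbb P}\|\mathbb P_0)\le\frac{\cosh(na^2k^{-D})^{k^D}-1}{N}\le\frac{e^y-1}{N},\qquad y=\min\Bigl\{\frac{n^2a^4}{2k^D},\,na^2\Bigr\}.
\]
The event $E=\{\widehat G\ne\emptyset\}$ has $\mathbb P_0(E)\le\alpha$ and $\overline{\mathbb P}(E)\ge1-\alpha$. By Cauchy--Schwarz, $1/2\le\overline{\mathbb P}(E)-\mathbb P_0(E)\le\sqrt{\alpha\chi^2}$. Since $N\ge p/(2D)$,
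\[
y\ge\log\Bigl(1+\frac{N}{4\alpha}\Bigr)\ge\frac{\log(p/\alpha)}{8D}.
\]
Now $a^2\asymp\gamma$ and $k^D\asymp\gamma^{-D/(2\beta)}$. The two terms in the minimum defining $y$ give the two terms of $n_*$. \qed

\subsection{Proof of Lemma~\ref{lem:del}}

Write $q=q_\theta$, $q'=q_{\theta^T}$, $\bar q=(q+q')/2$ and $u=\log(q/q')=wg_{\theta,T}$. The function $v=(q-q')/\bar q=2\tanh(u/2)$ satisfies $\int v\bar q=0$, $|v|\le w\bar g$ and $|u-v|\le u^2$. By Cauchy--Schwarz and $\int\bar g^2(f+\bar q)\le2L^2$,
\[
Pu\le\int v(f-\bar q)+w^2L^2\le wL\bigl(2\|f-\bar q\|_1\bigr)^{1/2}+w^2L^2.
\]
Pinsker's inequality and $\|q-q'\|_1=\int|v|\bar q\le Lw$ give $\|f-\bar q\|_1\le\sqrt{2\KL(\theta)}+Lw/2$. Divide by $w$. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}

Let $\theta$ be feasible. Then $G=G_\delta(\theta)$ belongs to $\DD_d$. Let $w$ be the total weight of the weak edges. Set to zero every block $\theta_{j,S}$ with $S\not\subseteq\PA_j(G)$. Each nonzero block of this kind contributes $|\theta_{j,S}|$ to a weak edge, and $\|u_{j,S}\|_\infty\le|\theta_{j,S}|$. So $\ell_n$ changes by at most $2w$, and
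\[
\ell_n(\theta)\ge\sum_j\widehat\ell(j,\PA_j(G))-2w.
\]
The penalty is at least $\kappa|G|+\lambda w/2$, strictly so if $w>0$. The correction is at least $\sum_j\nu_{\PA_j(G)}/(2n)$. Since $\lambda\ge4$, the objective is at least $\widehat F(G)$, strictly so if $w>0$.

Conversely, for any $G\in\DD_d$, the nodewise maximum likelihood fits form a feasible point with objective at most $\widehat F(G)$. The two bounds prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:wilks}}

Write $y=x_j$, $z=x_S$, $V=V_{S\cup\{j\}}$ and $\nu=\nu_S\le K$. The observations are $(y_a,z_a)$, $a\le n$. The constants $c,C$ below do not depend on $c_0\le1$, which is taken sufficiently small. Note that $K\ge4$.

Equivalence of norms for polynomials on one cell gives, for $|A|\le D$ and $g\in V_A$,
\begin{equation}\label{eq:norms}
\|g\|_\infty^2\le CK\int g^2,\qquad\|g\|_\infty\le C\max_{x\in N_A}|g(x)|,
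\end{equation}
where $N_A$ is a fixed interpolation grid of at most $K$ points.

\emph{Step 1: approximation.} The function $\log f(y\mid z)$ has H\"older norm at most $2M$. Cellwise Taylor expansion gives $u_*\in V$ within $Cb$ of it in the supremum norm. Put $q_*=q_{u_*}$. Then $q_*\ge c$ and $|f(y\mid z)/q_*-1|\le Cb\le1/2$. The function $\log(f(y\mid z)/q_*)$ is bounded by $Cb$. Its mean lies in $[0,Cb^2]$, because relative entropy is at most the $\chi^2$ divergence. By Hoeffding's inequality, except with probability $2e^{-t}$,
\begin{equation}\label{eq:bias}
\bigl|P_n\log(f(y\mid z)/q_*)\bigr|\le C\bigl(b^2+b\sqrt{t/n}\bigr)\le C\epsilon_n.
\end{equation}

\emph{Step 2: the design.} Apply (T2) to an $L^2(P)$-orthonormal basis of $V_S$. By \eqref{eq:norms} and $f_S\ge e^{-M}$, we may take $\zeta=CK$. Except with probability $Ke^{-n/(CK)}\le e^{-t}$,
\begin{equation}\label{eq:design}
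P_ng^2\ge\tfrac12Pg^2\qquad\text{for all }g\in V_S.
\end{equation}
From now on, condition on $z_1,\dots,z_n$ satisfying \eqref{eq:design}. Let $\pi$ be the probability measure $n^{-1}\sum_aq_*(y\mid z_a)\,dy\otimes\delta_{z_a}$.

The space $V^0=\{g\in V:\int g\,dy=0\}$ has dimension $\nu$. Every density $q_u$ with $u\in V$ equals $q_{u_*+g}$ for some $g\in V^0$. For such $g$, put $\tilde g=g-\int gq_*\,dy$. Since $q_*\ge c$ and $\int g\,dy=0$, we have $\int\tilde g^2q_*\,dy\ge c\int g^2\,dy$ for each $z$. Apply \eqref{eq:design} to $g(y,\cdot)$ for each $y$, and then use \eqref{eq:norms}. This gives
\[
\int\tilde g^2\,d\pi\ge c\iint g^2\,dy\,dz\ge c\|g\|_\infty^2/K.
\]
We can therefore choose a basis $\Psi=(g_1,\dots,g_\nu)$ of $V^0$ such that $\Phi=(\tilde g_1,\dots,\tilde g_\nu)$ is orthonormal in $L^2(\pi)$. The last display and $\|\tilde g\|_\infty\le2\|g\|_\infty$ show that $|\Psi|\le C\sqrt K$ and $|\Phi|\le C\sqrt K$ everywhere.

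\emph{Step 3: the length of the score vector.} Put $\Phi_a=\Phi(y_a,z_a)$, $U=n^{-1}\sum_a\Phi_a$, $\bar U=\E U$ and $W=U-\bar U$. For a unit vector $v$,
\[
v\cdot\bar U=\int(v\cdot\Phi)\Bigl(\frac{f(y\mid z)}{q_*}-1\Bigr)d\pi\le Cb,\qquad\frac1n\sum_a\E(v\cdot\Phi_a)^2\le2.
\]
In particular $|\bar U|\le Cb$. In the same way, $n^{-1}\sum_a\E|\Phi_a|^2=\nu(1+O(b))$ and $|\E\Phi_a|\le C\sqrt Kb$. By independence,
\begin{equation}\label{eq:trace}
\bigl|\E|W|^2-\nu/n\bigr|\le CKb/n\le C\sqrt K/n.
\end{equation}
Hence $\E|W|\le C\sqrt{K/n}$. Apply (T1) to $Z=n|W|$, with $\sigma^2=2n$ and $\zeta=C\sqrt K$. Here $\zeta\E Z\le CK\sqrt n\le Cn$, so for all $x>0$,
\[
\Pr\Bigl(\bigl||W|-\E|W|\bigr|>C\sqrt{x/n}+C\sqrt Kx/n\Bigr)\le2e^{-x}.
\]
Integrating this bound gives $\Var|W|\le C/n$. Now take $x=t$, and use $Kt\le n$ and \eqref{eq:trace}. Except with probability $2e^{-t}$,
\begin{equation}\label{eq:W}
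\bigl||W|^2-\nu/n\bigr|\le C(\sqrt{Kt}+t)/n.
\end{equation}
For fixed $v$ and $0<x\le n/K$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pr\bigl(|v\cdot W|>C|v|\sqrt{x/n}\bigr)\le2e^{-x}.
\end{equation}
Use this with $v=\bar U$ and $x=t$. Together with \eqref{eq:W}, and except with a further probability $2e^{-t}$, it yields
\begin{equation}\label{eq:U}
\bigl||U|^2-\nu/n\bigr|\le C\epsilon_n.
\end{equation}

\emph{Step 4: the cubic term.} Put $t'=t+\log K$. Apply \eqref{eq:bern} at level $t'$ to the values of $\Psi$ at the grid points in \eqref{eq:norms}. Except with probability $2e^{-t}$,
\[
\|W\cdot\Phi\|_\infty\le2\|W\cdot\Psi\|_\infty\le C\sqrt{Kt'/n}.
\]
Also $\|\bar U\cdot\Phi\|_\infty\le C\sqrt Kb$. By \eqref{eq:regime}, $\|U\cdot\Phi\|_\infty\le C\sqrt{c_0}\le1/2$. Let $\tau=\int|U\cdot\Phi|^3d\pi$. Then
\[
\tau\le4\|W\cdot\Phi\|_\infty|W|^2+4\|\bar U\cdot\Phi\|_\infty|\bar U|^2\le C\sqrt{\frac{Kt'}n}\,\frac{K+t}n+C\sqrt Kb^3\le C\epsilon_n.
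\]
The last step uses $K^2t'\le2nt$, $Kt'\le n$ and $Kb^2\le1$, which all follow from \eqref{eq:regime}. That condition also gives $K\epsilon_n\le3c_0$, so $K\tau\le Cc_0$.

\emph{Step 5: maximizing the likelihood.} Consider the concave function
\[
\Lambda(v)=P_n\log\frac{q_{u_*+v\cdot\Psi}}{q_*}=v\cdot U-\frac1n\sum_a\log\int e^{v\cdot\Phi(y,z_a)}q_*(y\mid z_a)\,dy.
\]
A centered random variable $\xi$ with $|\xi|\le1$ satisfies $|\log\E e^\xi-\E\xi^2/2|\le\E|\xi|^3$, by Taylor expansion. So whenever $\|v\cdot\Phi\|_\infty\le1$,
\[
\Bigl|\Lambda(v)-\tfrac12|U|^2+\tfrac12|v-U|^2\Bigr|\le\int|v\cdot\Phi|^3d\pi.
\]
This applies on the compact convex set $\mathcal K=\{v:\|(v-U)\cdot\Phi\|_\infty\le1/16\}$. There the right side is at most $4\tau+|v-U|^2/4$. Consequently
\[
\Lambda(U)\ge\tfrac12|U|^2-\tau,\qquad\Lambda(v)\le\tfrac12|U|^2+4\tau-\tfrac14|v-U|^2\quad(v\in\mathcal K).
\]
On the boundary of $\mathcal K$ we have $|v-U|^2\ge c/K$, which exceeds $20\tau$ if $c_0$ is small. So $\Lambda(v)<\Lambda(U)$ on the boundary. By concavity, $\Lambda$ attains its global maximum in $\mathcal K$, and this maximum is within $4\tau$ of $|U|^2/2$.

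Finally, $\widehat\ell(j,S)=-P_n\log q_*-\max\Lambda$. The lemma follows from \eqref{eq:bias}, \eqref{eq:U} and $\tau\le C\epsilon_n$. The exceptional probabilities sum to $9e^{-t}$. \qed

\subsection{Proof of Corollary~\ref{cor:mlp}}

Let $\theta^T$ set $w_{jv,i}=0$ for all $v$ and all $(i,j)\in T$. The regression functions are uniformly bounded, and the $j$th one changes by at most $C|x|\sum_{i:(i,j)\in T}B_{ij}$. Hence $g_{\theta,T}$ and $\log(q_\theta/q_{\theta'})$ are bounded by $C(1+|x|^2)$. Under every $Q_\theta$ we have $|X_j|\le C+|N_j|$, so fourth moments are uniformly bounded. This gives Assumption~\ref{as:del} and the finiteness of $\KL(\theta)$.

The family $\log(q_\theta/q_{\theta'})$, and the family $g_{\theta,T}$ for each of the finitely many $T$, are definable with the exponential function and continuous in the parameter. So (T3) gives Assumption~\ref{as:lln}, and Theorem~\ref{thm:general} applies.

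By \eqref{eq:proj}, every $G$ with $\Delta(G)=0$ is an I-map. Also $\Delta(G^0)=0$. Under faithfulness $G^0$ is a sparsest I-map, so $G^0\in\gS\subseteq\gS(P)=\gM(G^0)$. \qed

\section{Additional Examples and Details}

\subsection{A tie between sparsest DAGs: proof of Proposition~\ref{prop:tie}}

Let $a=1/4$. Let $\Sigma$ have unit diagonal, $\Sigma_{13}=\Sigma_{24}=0$, and all other off-diagonal entries equal to $a$. The partial covariance of $(X_1,X_2)$ given nothing, $X_3$ or $X_4$ is $a$. That of $(X_1,X_3)$ given $X_2$ or $X_4$ is $-a^2$. Moreover,
\[
(\Sigma^{-1})_{12}=\frac{-a}{1-4a^2},\qquad(\Sigma^{-1})_{13}=\frac{2a^2}{1-4a^2}.
\]
By symmetry, the only conditional independences between two variables are the marginal ones $X_1\perp X_3$ and $X_2\perp X_4$.

In an I-map, two nonadjacent nodes are independent given the other predecessors of the later one in a topological order. So an I-map can omit only the pair formed by its first two nodes, and that pair must be $\{1,3\}$ or $\{2,4\}$. Thus $s_0=5$, and $\gS(P)$ contains graphs of both types.

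By Theorem~\ref{thm:gauss}, eventually every minimizer has one of these graphs and penalty $5\kappa$. It must then maximize the likelihood on its graph. If $\{i,j\}$ is the omitted pair, its score is $-\frac12\log(1-\hat r_{ij}^2)$ plus a term common to both types, where $\hat r_{ij}$ is the uncentered sample correlation. Almost surely $\hat r_{13}^2\ne\hat r_{24}^2$ for all $n\ge2$. So only one type occurs among the minimizers. \qed

\subsection{Infinite multi-information}\label{app:infinite}

Let $z_1,z_2,\dots$ be independent fair bits. In binary notation, put
\[
X_1=0.z_1z_2z_3z_4\ldots,\qquad X_2=0.z_1z_4z_6z_8\ldots,\qquad X_3=0.z_2z_4z_6z_8\ldots.
\]
Both $X_2$ and $X_3$ are functions of $X_1$, so the law is Markov to the fork $2\leftarrow1\to3$.

At level $l\ge2$, each pair of discretized variables shares a bit that the third does not contain, namely $z_1$, $z_2$ or $z_{2l}$. Every pairwise mutual information, marginal or conditional, is thus at least $\log2$. Under any DAG with at most two edges, the expected value of $\ell_n$ therefore exceeds the entropy of $[X]$ by at least $\log2$. A complete DAG attains that entropy up to $o(1)$.

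The deletion bound and the uniform law in the proof of Theorem~\ref{thm:universal} still hold. If $3\kappa+6\delta<\log2$, it follows that eventually every minimizer has three edges.

\subsection{The program without the correction}\label{app:uncorrected}

Let $P$ be uniform, let $\kappa=\gamma$, and choose $k,\lambda,n$ as in Theorem~\ref{thm:upper}. Remove the correction from both \eqref{eq:corrected} and $\widehat F$. Lemma~\ref{lem:reduce} remains valid with the same proof.

Compare the empty graph with a graph that has $d$ edges into one node. By Lemma~\ref{lem:wilks} and \eqref{eq:small}, with probability at least $1-\alpha$ the score of the second minus the score of the first is at most
\[
d\gamma+2C_0\epsilon_n-\frac{(m-1)(m^d-1)}{2n}\le D\gamma-\frac{K}{8n}.
\]
This is negative when $n<K/(8D\gamma)\asymp\gamma^{-1-D/(2\beta)}$. In that range every minimizer of the uncorrected program contains a false edge.

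\end{document}
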